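# Private Retrieval of Several Functions Can Be Harder Than Private Retrieval of Several Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user can privately retrieve any linear function of $K$ files from $N\ge2$ non-colluding replicated servers at the same download cost as one file. We show that this equivalence does not extend to $P$ independent linear functions, even if the servers may use arbitrary nonlinear encodings. We consider one-round schemes in which every choice of coefficients from $\mathbb F_q$ must be hidden. For every $q$ and every $P<K$ that does not divide $K$, the capacity is strictly below the Banawan–Ulukus bound for multi-message private information retrieval. In particular, for $K/2<P<K$, retrieving $P$ functions costs strictly more than retrieving $P$ files. We also give two explicit converse bounds. For fixed $N$ and $(K-P)/K\to0$, the second shows that the capacity is $1-(1+o(1))\frac{K-P}{K}$ over every field. In this regime the loss of rate is asymptotically $N$ times that of file retrieval.

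**Index Terms.** Private function retrieval, multi-message private information retrieval, converse bounds, entropy inequalities.

## I. Introduction

A user who delegates a computation to remote servers may need to conceal what is being computed. Often the secret is a matrix, such as a linear layer of a model or a set of features, so that several linear functions of the same data are needed at once. We ask how much must be downloaded to obtain them privately.

For one function the answer is known. Private information retrieval (PIR) was introduced in [2], and its capacity was found in [3]. Mirmohseni and Maddah-Ali [1] introduced private function retrieval (PFR). They proved that with two servers and binary coefficients its capacity equals the PIR capacity $\frac12(1-2^{-K})^{-1}$. Sun and Jafar [4] proved the corresponding equality for any number of servers and arbitrary coefficients. Coded storage and colluding servers were studied in [5] and [6].

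For $P$ files, Banawan and Ulukus [7] gave a converse for multi-message PIR (MPIR) and showed that it is tight when $P\ge K/2$ or $P$ divides $K$. Gholami et al. [8] formulated the retrieval of $P$ linear functions from a list of candidates, designed schemes for it, and determined its capacity within a factor of two. As in [1], we let every linear function be a candidate. To our knowledge, the best previous converse for unrestricted schemes is the one inherited from MPIR. In view of [1] and [4], one might expect it to be tight whenever it is tight for MPIR.

We show that this fails, already for two servers, three files and two binary functions. We then quantify the gap, and determine the capacity to first order when $K-P$ is small compared with $K$. None of the results assumes that the answers are linear. The exact capacity for fixed $1<P<K$ is not determined here.

The proofs share one idea. We resample part of the database conditionally on the answers, and use the samples to build an auxiliary database that is almost consistent with each answer separately. Such a database cannot have much entropy given all the answers, since they determine the demand. Conditional resampling is the copy technique of Zhang and Yeung [9]. To control the auxiliary database we use entropic sumset estimates [10], [11], the polynomial Freiman–Ruzsa theorem [12], [13], and the method of multiplicities [14].

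Section II describes the model and Section III states the results. Section IV collects facts common to all the proofs, which occupy Sections V–VIII.

## II. Problem Setting

Each of $N\ge2$ non-colluding servers stores $W=(W_1,\dots,W_K)$, where the files are independent and uniform in $\mathbb F_q^L$. This covers files over an extension of $\mathbb F_q$, as in [1]. We write $p$ for the characteristic of $\mathbb F_q$. Entropies and $\log$ are to base $q$.

Fix $1\le P<K$. A *demand* is a list of linearly independent vectors $v_1,\dots,v_P\in\mathbb F_q^K$, and the user wants $v_1^TW,\dots,v_P^TW$. The user draws queries $Q_1,\dots,Q_N$ independently of $W$ and sends $Q_n$ to server $n$. The server returns a $q$-ary string $A_n$. This string is an arbitrary function of $(Q_n,W)$, and its length is determined by $Q_n$.

A scheme is *private* if, for each $n$, the distribution of $Q_n$ is the same for all demands. Its *download* is the expected total length of the answers, maximized over demands.

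**Definition 1.** A cost $D$ is achievable if there is a sequence of private schemes with $L\to\infty$, download at most $DL+o(L)$, and decoding error probability tending to zero for every demand. The infimum of achievable costs is $D^*$, and the capacity is $C=P/D^*$.

## III. Main Results

Write $K=aP+r$ with $a\ge1$ and $1\le r\le P$. The converse of [7, Theorems 1 and 2] gives $D^*\ge D_0$, where

$$D_0=P\sum_{i=0}^{a-1}N^{-i}+rN^{-a}.\tag{1}$$

For $P=1$ we have $D^*=D_0$ by [1], [4]. Our first theorem shows that this equality does not persist.

**Theorem 1.** *For every $q$ and every $N\ge2$, if $P<K$ does not divide $K$, then $D^*>D_0$.*

**Remark 1.** For $K/2<P<K$, the optimal MPIR cost is exactly $D_0=P+(K-P)/N$ [7, Theorem 1]. Throughout this range, functions therefore cost strictly more than files. For example, with $N=q=2$, $K=3$ and $P=2$, the MPIR capacity is $4/5$, whereas $C<4/5$.

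The next theorem gives an explicit bound. For $x\ge1$, let

$$\mathsf h(x)=\sum_{i=1}^{\lfloor x\rfloor}\frac1i+\frac{x-\lfloor x\rfloor}{\lfloor x\rfloor+1}$$

be the piecewise linear interpolation of the harmonic numbers. Put $c=\log_q(4e)$, and note that $1/q<c<4$.

**Theorem 2.** *For every $q$, $N\ge2$ and $1\le P<K$, with $h=\mathsf h(P/r)$,*

$$D^*\ \ge\ P\sum_{i=0}^{a-1}N^{-i}+\frac{h}{N+h-1}\cdot\frac{r-Nc}{N^{a-1}}.\tag{2}$$

**Remark 2.** Setting $h=1$ and $c=0$ in (2) gives (1). If $P$ does not divide $K$, then $h>1$, so for fixed $N$ and $P/r$ the new bound is stronger once $q^r$ is large. With two servers, binary coefficients, $K=3r$ and $P=2r$, it gives $D^*\ge2.6r-4.14$, compared with $D_0=2.5r$. Thus $C\le10/13+O(1/K)$, while the MPIR capacity is $4/5$.

The last theorem is useful even when $q^r$ is small.

**Theorem 3.** *For every $q$, $N\ge2$ and $1\le P<K$,*

$$K-\frac{(9N+1)(K-P)}{\ln\frac{K+1}{K-P+1}}\ \le\ D^*\ \le\ K.\tag{3}$$

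*Consequently, if $N$ is fixed and $(K-P)/K\to0$, then uniformly in $q$,*

$$C=1-(1+o(1))\frac{K-P}{K}.\tag{4}$$

**Remark 3.** In this regime an MPIR scheme downloads only $(K-P)/N$ files' worth of data beyond the demand. For functions, the excess is $(1-o(1))(K-P)$, asymptotically the same as for downloading the whole database.

Combining the proofs of Theorems 2 and 3 removes the divisibility condition for large $P$.

**Corollary 1.** *For each $N\ge2$ there is $P_0(N)$ such that $D^*>D_0$ for every $q$ and all $K>P\ge P_0(N)$.*

We do not know whether $D^*=D_0$ is possible when a small $P\ge2$ divides $K$.

## IV. Entropy Profile of a Scheme

Fix a sequence of schemes as in Definition 1. The symbols $\lesssim$, $\gtrsim$ and $\approx$ denote relations that hold up to an additive $o(L)$, with $N,K,P,q$ fixed.

Draw a uniformly random ordered basis $b_1,\dots,b_K$ of $\mathbb F_q^K$, and run the scheme on the demand $b_1,\dots,b_P$. Put

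$$X_i=b_i^TW,\qquad Y=(X_1,\dots,X_P),\qquad A=(A_1,\dots,A_N).$$

*From now on, all entropies and conditional laws are also conditioned on the basis and the queries.* The rows $X_i$ are then independent and uniform, and $A$ is a function of them. Fano's inequality gives $H(Y\mid A)=o(L)$.

A *copy of $U$ over $\Sigma$* is a new variable drawn from the conditional law of $U$ given $\Sigma$. Given $\Sigma$, it is independent of all variables defined before it.

By privacy, $Q_n$ is independent of the basis. Let $G$ be any fixed list of $K-u$ independent linear combinations of the rows. For a given basis and given queries, the entropy of $A_n$ given $G$ depends only on $Q_n$ and on the subspace of $\mathbb F_q^K$ represented by $G$. This subspace is uniform and independent of $Q_n$. Hence

$$\sigma_n(u):=H(A_n\mid G)$$

depends only on $n$ and $u$. If $X'$ consists of $t$ further combinations, linearly independent modulo $G$, it follows that

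$$H(X'\mid A_n,G)=tL-\sigma_n(u)+\sigma_n(u-t).\tag{5}$$

Set $\lambda_n(u)=\sigma_n(u)-\sigma_n(u-1)$, $\sigma=\sum_n\sigma_n$ and $\lambda=\sum_n\lambda_n$. For $0\le t\le K-P$, define

$$\Gamma_t=(X_{P+t+1},\dots,X_K),\qquad J_t=H(A\mid Y,\Gamma_t).$$

Thus $J_t$ is the interference caused by $t$ undesired rows. Note that $\sigma_n(0)=J_0=0$.

**Lemma 1.** *The following hold.*

1. *$\lambda_n$ is nonincreasing and takes values in $[0,L]$.*
2. *$\sigma(u)\gtrsim uL$ for $u\le P$.*
3. *$J_t-\sigma_n(t)=H(A\mid A_n,Y,\Gamma_t)\ge0$, and $\sigma(P+t)\gtrsim PL+J_t$.*
4. *$J_g\ge(g/t)J_t$ for $1\le g\le t$.*

*Proof.* The number $\lambda_n(u)$ is the mutual information between $A_n$ and one row, given $K-u$ other rows. Since the rows are independent, conditioning on another row cannot decrease it. This proves part 1.

For part 2, use $\sigma(u)\ge H(A\mid X_{u+1},\dots,X_K)$ and Fano's inequality. Part 3 follows from the chain rule and from $\sigma(P+t)\ge H(A\mid\Gamma_t)\approx H(Y,A\mid\Gamma_t)$.

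Finally, $J_i-J_{i-1}=I(A;X_{P+i}\mid Y,\Gamma_i)$. Permuting $b_{P+1},\dots,b_K$ preserves the joint law of the basis and the queries. As in part 1, these increments are therefore nonincreasing, which gives part 4. ∎

The download is at least $\sigma(K)$. Part 3 gives $\sigma(P+t)\gtrsim PL+\sigma(t)/N$. Iterating, we obtain

$$\sigma(K)\ \gtrsim\ PL\sum_{i=0}^{a-1}N^{-i}+\frac{J_r}{N^{a-1}}.\tag{6}$$

This is the recursion of [7]. Together with $NJ_r\ge\sigma(r)\gtrsim rL$, it yields $D^*\ge D_0$.

Suppose that $D^*=D_0$. A diagonal argument gives a sequence of schemes with download $D_0L+o(L)$. For this sequence, (6) forces $NJ_r\approx\sigma(r)\approx rL$. By part 3, $H(A\mid A_n,Y,\Gamma_r)=o(L)$ for each $n$, and this remains true under further conditioning. Thus $D^*=D_0$ implies

$$\sigma(r)\approx rL,\qquad \sigma_n(t)\approx J_t\quad\text{for all }n\text{ and all }t\le r.\tag{7}$$

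## V. Strict Separation over Every Field (Proof of Theorem 1)

### A. A rigidity lemma

For random variables in a finite abelian group, the entropic Ruzsa distance is

$$d[V;V']=H(V-V')-\tfrac12H(V)-\tfrac12H(V'),$$

computed with $V$ and $V'$ independent. We use the following theorem of Gowers, Green, Manners and Tao ([12] for $p=2$, and [13] in general).

*For each prime $p$ there is a constant $C_p$ such that every random variable $V$ in a finite $\mathbb F_p$-vector space satisfies $d[V;U_S]\le C_p\,d[V;V]$ for some subgroup $S$, where $U_S$ is uniform on $S$.*

We have $d[V;U_S]=H(V\bmod S)+\frac12(\log|S|-H(V))$ and $d[V;U_S]\ge\frac12\big|\log|S|-H(V)\big|$. The subgroup therefore satisfies

$$\big|\log|S|-H(V)\big|\le2C_p\,d[V;V],\qquad H(V\bmod S)\le2C_p\,d[V;V].\tag{8}$$

**Lemma 2.** *Fix $q$ and let $L\to\infty$. Let $X=(U,V)$ be uniform in $\mathbb F_q^L\times\mathbb F_q^L$, and let $A_1,A_2$ be functions of $X$. Suppose that for some $\eta=\eta(L)$ and for $n=1,2$,*

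$$H(U\mid A_n)\approx H(V\mid A_n)\approx H(U+V\mid A_n)\approx\eta,\qquad H(X\mid A_n)\approx2\eta.$$

*Suppose also that $H(V\mid A_1,A_2)\gtrsim\eta$. Then $H(A_1\mid A_2)=o(L)$.*

*The same holds if the two functions depend on side information that is independent of $X$, and all entropies are conditioned on it.*

*Proof.* If there is side information, perform each construction for each of its values and average the estimates.

**Step 1: Subgroups.** Let $V'$ be a copy of $V$ over $(A_n,U)$. Then $H(U,V,V'\mid A_n)\approx3\eta$. Given $A_n$, each of the pairs $(V,V')$ and $(U+V,U+V')$ has entropy $\lesssim2\eta$. Each pair determines $V-V'$, and together they determine $(U,V,V')$. Submodularity gives

$$H(V-V'\mid A_n,U)\le H(V-V'\mid A_n)\lesssim\eta\approx H(V\mid A_n,U).$$

This is the entropic Balog–Szemerédi–Gowers argument; see [10], [12]. Apply (8) to each conditional law of $V$ given $(A_n,U)$. We obtain subgroups $S_n(A_n,U)$ of $\mathbb F_q^L$ with

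$$\mathbb E\log|S_n(A_n,U)|\approx\eta,\qquad H\big(V\bmod S_n(A_n,U)\mid A_n,U\big)=o(L).\tag{9}$$

**Step 2: Cosets.** For $n=1,2$, let $U_n$ be a copy of $U$ over $(A_n,V)$. Then $U_1$ and $U_2$ are independent given $X$, and

$$I(X;U_n\mid A_n)=I(V;U\mid A_n)=o(L).\tag{10}$$

Put $\Sigma_n=(A_n,U_n)$ and $S_n=S_n(\Sigma_n)$. A bar denotes reduction modulo $S_n$. Since $(A_n,U_n,V)$ has the law of $(A_n,U,V)$, (9) gives $\mathbb E\log|S_n|\approx\eta$ and $H(\overline V\mid\Sigma_n)=o(L)$. Using (10),

$$\begin{aligned}\eta\gtrsim H(U+V\mid\Sigma_n)&\ge H(\overline{U+V}\mid\Sigma_n)+H(V\mid U,\overline V,\Sigma_n)\\&\gtrsim H(\overline{U+V}\mid\Sigma_n)+\eta.\end{aligned}$$

Hence the coset $F_n=X+(S_n\times S_n)$ satisfies

$$H(F_n\mid\Sigma_n)=o(L).\tag{11}$$

Write $\Theta_n=(\Sigma_n,F_n)$. By (10) and (11), $H(X\mid\Theta_1)\approx2\eta$. The conditional independence of $U_1$ and $U_2$ also gives

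$$I(X;\Theta_1,\Theta_2\mid A_1,A_2)\le\sum_{n=1}^2\big[I(X;U_n\mid A_n)+H(F_n\mid\Sigma_n)\big]=o(L).$$

Given $(\Theta_1,\Theta_2)$, the variable $V$ lies in a known coset of $S_1\cap S_2$. Therefore

$$\mathbb E\log|S_1\cap S_2|\ge H(V\mid\Theta_1,\Theta_2)\gtrsim H(V\mid A_1,A_2)\gtrsim\eta.$$

Let $k$ be the codimension of $F_1\cap F_2$ in $F_1$ over $\mathbb F_p$. Since $k=2\log_p(|S_1|/|S_1\cap S_2|)$, we conclude that $\mathbb Ek=o(L)$.

**Step 3: A second point in both cosets.** Let $\pi$ be the conditional law of $X$ given $\Theta_1$. Let $X^1,X^2,\dots$ be copies of $X$ over $\Theta_1$. They all lie in $F_1$. Define

$$\iota=\min\{i\ge1:\ X^i\in F_2,\ \pi(X^i)\le\pi(X)\},\qquad\Omega=X^\iota.$$

The index is almost surely finite because $\pi(X)>0$. We claim that $H(\iota)=o(L)$.

Condition on $\Theta_1$. Put $(X^0,F_2^0)=(X,F_2)$, and extend the $X^i$ to independent pairs $(X^i,F_2^i)$ with the same conditional law. Fix integers $j,m\ge0$. Call $i\in\{0,\dots,m\}$ *isolated* if both of the following hold:

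- $F_1\cap F_2^i$ has codimension at most $j$ in $F_1$;
- no $i'\ne i$ in $\{0,\dots,m\}$ satisfies $X^{i'}\in F_2^i$ and $\pi(X^{i'})\le\pi(X^i)$.

For isolated $i$, the indicator of $F_1\cap F_2^i$ on $F_1$ is a polynomial over $\mathbb F_p$ of degree at most $(p-1)j$, in at most $\nu=2L\log_pq$ variables. These indicators are linearly independent. Indeed, given a nontrivial relation, choose an index $i$ with nonzero coefficient and smallest $\pi(X^i)$. At $X^i$, only the $i$th term is nonzero, which is a contradiction.

There are thus at most $M_j=\binom{\nu+(p-1)j}{\nu}$ isolated indices. Index $0$ is isolated exactly when $k\le j$ and $\iota>m$. By exchangeability,

$$\Pr(k\le j,\ \iota>m)\le\frac{M_j}{m+1}.$$

Taking $m=\lfloor yM_j\rfloor$ and summing over $0\le j\le\nu$ gives $\Pr(\iota>yM_k)\le(\nu+1)/y$ for all $y>0$. Hence $\mathbb E\log\iota\le\mathbb E\log M_k+O(\log L)$.

For every fixed $x\in(0,1)$ we have $M_j\le x^{-(p-1)j}(1-x)^{-\nu}$. Since $\mathbb Ek=o(L)$ and $x$ can be arbitrarily small, $\mathbb E\log M_k=o(L)$. Comparing the law of $\iota$ with the law proportional to $i^{-2}$ now gives

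$$H(\iota)\le2\,\mathbb E\log\iota+O(1)=o(L).$$

**Step 4: The entropy of $\Omega$.** For all $i$ and $x$, we have $\Pr(\iota=i,\Omega=x\mid\Theta_1,A_2)\le\pi(x)$. Therefore

$$H(\iota,\Omega\mid\Theta_1,A_2)\ge\mathbb E\log\frac1{\pi(\Omega)}\ge\mathbb E\log\frac1{\pi(X)}=H(X\mid\Theta_1)\approx2\eta.$$

It follows that $H(\Omega\mid A_1,A_2)\gtrsim2\eta$.

In the other direction, $\Omega\in F_2$ and (11) give $H(\Omega\mid\Sigma_2)\lesssim2\eta$. The sequence $(X^i)_{i\ge1}$ is independent of $U_2$ given $X$, and together with $\iota$ it determines $\Omega$. Hence

$$I(\Omega;U_2\mid A_2)\le I(X;U_2\mid A_2)+H(\iota)=o(L),$$

so $H(\Omega\mid A_2)\lesssim2\eta$.

Finally, every $X^i$ yields the same value of $A_1$ as $X$ does. Thus $A_1$ is a function of $\Omega$, and

$$H(A_1\mid A_2)=H(\Omega\mid A_2)-H(\Omega\mid A_1,A_2)=o(L).\qquad∎$$

### B. Proof of the separation

Since $P$ does not divide $K$, we have $r+1\le P$. Suppose that $D^*=D_0$, and take a sequence of schemes satisfying (7).

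By Lemma 1, $\lambda(r+1)=\sigma(r+1)-\sigma(r)\gtrsim L$. The function $\lambda$ is nonincreasing, and its first $r$ values sum to $rL+o(L)$. Hence $\lambda(1)\approx\lambda(2)\approx L$. We also have $\lambda_n(1)\approx J_1$ and $\lambda_n(2)\le\lambda_n(1)$ for every $n$. Therefore

$$\lambda_n(1)\approx\lambda_n(2)\approx J_1\approx L/N.$$

Let $U=X_P$ and $V=X_{P+1}$, and let $G$ consist of all other rows. Put $\eta=L-L/N$. By (5), each of $U$, $V$ and $U+V$ has entropy $\approx\eta$ given $(A_n,G)$, and the pair $(U,V)$ has entropy $\approx2\eta$. Moreover,

$$H(V\mid A,G)\ge H(V\mid A,U,G)=L-J_1\approx\eta.$$

Lemma 2 thus applies to every pair of answers, and gives $H(A_n\mid A_1,G)=o(L)$ for all $n$. Consequently,

$$H(A\mid G)\lesssim H(A_1\mid G)\approx2L/N.$$

However, $U$ is decodable, so $H(A\mid G)\gtrsim L+J_1\approx L+L/N$. This contradicts $N\ge2$. ∎

## VI. An Explicit Converse (Proof of Theorem 2)

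### A. A random point on a line

The following lemma is a Shannon-entropy form of the merger bound of Dvir, Kopparty, Saraf and Sudan [14]. We follow their argument to obtain the constant that we need. A related entropy inequality appears in [15].

**Lemma 3.** *Let $\mathbb F$ be a finite field. Let $X$ be uniform in $\mathbb F^\nu$, let $Z\in\mathbb F^\nu$ be arbitrarily correlated with $X$, and let $\tau$ be uniform in $\mathbb F$ and independent of $(X,Z)$. Then*

$$H(X+\tau Z)\ge\nu\log\frac{|\mathbb F|}{4e}.$$

*Proof.* Write $f=|\mathbb F|$. Let $\mathcal B\subseteq\mathbb F^\nu$ satisfy $\Pr(X+\tau Z\in\mathcal B)=2\epsilon>0$. Call $x$ *rich* if, for some $z$, at least $\epsilon f$ values of $t\in\mathbb F$ satisfy $x+tz\in\mathcal B$. Since $2\epsilon\le\Pr(X\text{ is rich})+\epsilon$, there are at least $\epsilon f^\nu$ rich points.

Take an integer $\mu\ge1$ and put $d=\lceil\epsilon f\mu\rceil-1$. Suppose that

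$$|\mathcal B|\binom{2\mu+\nu-1}{\nu}<\binom{d+\nu}{\nu}.\tag{12}$$

By counting linear constraints, some nonzero polynomial $\Phi$ of degree at most $d$ vanishes with multiplicity at least $2\mu$ on $\mathcal B$. Each Hasse derivative of order less than $\mu$ vanishes there with multiplicity at least $\mu$. Restriction to a parametrized line does not lower multiplicities [14, Lemma 5 and Corollary 7].

On the line associated with a rich point, such a derivative has more than $d$ zeros counted with multiplicity, so it vanishes identically. Thus $\Phi$ has multiplicity at least $\mu$ at every rich point. But the multiplicities of a nonzero polynomial of degree at most $d$ sum to at most $df^{\nu-1}$ over $\mathbb F^\nu$ [14, Lemma 8]. Since $df^{\nu-1}<\epsilon\mu f^\nu$, (12) is false.

Letting $\mu\to\infty$ gives $|\mathcal B|\ge(\epsilon f/2)^\nu$, that is,

$$\Pr(X+\tau Z\in\mathcal B)\le4|\mathcal B|^{1/\nu}/f.$$

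List the values of $X+\tau Z$ in order of decreasing probability, and let $R$ be the position of the value taken. That value has probability at most $1/R$, so $H(X+\tau Z)\ge\mathbb E\log R$. The last display shows that $R^{1/\nu}$ stochastically dominates a uniform variable on $[0,f/4]$. The expected logarithm of that variable is $\log(f/4e)$. ∎

We apply the lemma as follows. Let $X$ consist of $d$ of the rows, and let $G$ consist of the others. Suppose that $s$ divides $d$. After fixing a basis of $\mathbb F_{q^s}$ over $\mathbb F_q$, identify each block of $s$ rows with a vector in $\mathbb F_{q^s}^L$. Let $\mathbf Z$ be any random array of the same shape as $X$. Let $\tau$ be uniform in $\mathbb F_{q^s}$ and independent of everything else, and put $\Omega=X+\tau\mathbf Z$.

Lemma 3 gives $H(\Omega\mid G,\tau)\ge dL-cdL/s-s$. Since $H(A\mid\Omega,G,\tau)\le\sum_nH(A_n\mid\Omega,G,\tau)$, we obtain

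$$H(A,\Omega\mid G,\tau)-dL\ \lesssim\ \sum_n\big[H(A_n,\Omega\mid G,\tau)-dL\big]+(N-1)\frac{cdL}{s}.\tag{13}$$

### B. Bounding the interference

Theorem 2 follows from (6) and the case $t=r$ of the next lemma.

**Lemma 4.** *For $1\le t\le\min(P,K-P)$ and $h=\mathsf h(P/t)$,*

$$J_t\gtrsim\frac{h\,(t-Nc)}{N+h-1}\,L.$$

*Proof.* Put $Z=(X_{P+1},\dots,X_{P+t})$ and $\ell=\lfloor P/t\rfloor$, and let

$$B=H(Z\mid A,Y,\Gamma_t)=tL-J_t.$$

**Step 1: The auxiliary database.** Fix $1\le k\le\ell$. Split the first $kt$ rows of $Y$ into blocks $Y^1,\dots,Y^k$ of $t$ rows each. Let $G$ consist of $\Gamma_t$ and the remaining rows of $Y$. Take copies $Z^1,\dots,Z^k$ of $Z$ over $(A,Y,\Gamma_t)$, and define

$$\Omega=(Y^1+\tau Z^1,\ \dots,\ Y^k+\tau Z^k,\ Z).$$

This has the form required by (13), with $s=t$ and $d=(k+1)t$.

**Step 2: One server.** For each value of $\tau$, the triple $(Y^i+\tau Z^i,A_n,G)$ has the law of $(Y^i+\tau Z,A_n,G)$. The block $Y^i+\tau Z$ consists of $t$ combinations that are linearly independent modulo $G$. By (5), each of the $k+1$ blocks of $\Omega$ has entropy $tL-\sigma_n(d)+\sigma_n(kt)$ given $(A_n,G,\tau)$. Adding $H(A_n\mid G)=\sigma_n(d)$ gives

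$$H(A_n,\Omega\mid G,\tau)-dL\le(k+1)\sigma_n(kt)-k\sigma_n((k+1)t).$$

**Step 3: All servers.** Given $(G,\tau)$, the pair $(Y,\Omega)$ determines the database and all the products $\tau Z^i$. Given the database, the $Z^i$ are independent and each has entropy $B$. Fano's inequality therefore gives

$$H(A,\Omega\mid G,\tau)\gtrsim dL+(1-q^{-t})kB\ge dL+kB-kcL.$$

Here we used $q^{-t}B\le tq^{-t}L\le L/q\le cL$.

**Step 4: Summation.** Substitute both estimates into (13) and divide by $k(k+1)$:

$$\frac{\sigma(kt)}{k}-\frac{\sigma((k+1)t)}{k+1}\ \gtrsim\ \frac{B}{k+1}-\frac{NcL}{k}.$$

Summing over $1\le k\le\ell$ yields

$$\sigma(t)\gtrsim\frac{\sigma((\ell+1)t)}{\ell+1}+\big(\mathsf h(\ell+1)-1\big)B-Nc\,\mathsf h(\ell)L.$$

Let $g=(\ell+1)t-P$, so that $1\le g\le t$. By parts 3 and 4 of Lemma 1,

$$\sigma((\ell+1)t)\gtrsim PL+\frac gtJ_t=(\ell+1)tL-\frac gtB.$$

Now $h=\mathsf h(\ell+1)-\frac{g}{t(\ell+1)}\ge\mathsf h(\ell)$ and $NJ_t\ge\sigma(t)$. Hence

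$$NJ_t\gtrsim tL+(h-1)(tL-J_t)-NchL,$$

which rearranges to the claim. ∎

## VII. Demands of Nearly Full Rank (Proof of Theorem 3)

The loss $Nc$ in Lemma 4 is too large when $q^t$ is small. We reduce its effect by letting one element of a larger field mix all the copies. Each row of $\Omega$ then becomes a sum of dependent variables, which we control by sumset estimates.

**Lemma 5.** *For $1\le t\le K-P$,*

$$J_t\gtrsim tL\left(1-\frac{9N+1}{\ln\frac{P+t+1}{t+1}}\right).$$

*Proof.* Put $K'=P+t$ and $\beta=H(X_{K'}\mid A,Y,\Gamma_t)$. By symmetry among the undesired rows, $tL-J_t\le t\beta$. Let $\kappa_n(u)=\lambda_n(u)-\lambda_n(u+1)$. By Lemma 1, $\kappa_n(u)\ge0$ and $\sum_u\kappa_n(u)\le L$.

Fix $d$ with $t<d<K'$, and put $j=K'-d$, so that $1\le j<P$. Let

$$G=(X_1,\dots,X_j,\Gamma_t),\qquad X=(X_{j+1},\dots,X_{K'}).$$

**Step 1: Sums of two variables.** Fix $n$, and write $\Sigma=(A_n,G)$, $\eta=L-\lambda_n(d)$ and $\kappa=\kappa_n(d)$. Let $\Sigma'$ be $\Sigma$ with $X_j$ omitted.

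Call $U$ *fresh* if $(U,\Sigma)$ has the law of $(U_0,\Sigma)$ for some fixed nonzero combination $U_0$ of the rows of $X$. By (5), a fresh $U$ has entropy $\eta$ given $\Sigma$. Each of $X_j$, $U$ and $U\pm X_j$ has entropy $\eta+\kappa$ given $\Sigma'$.

Let $U$ and $V$ be fresh and independent given $\Sigma$. Then $H(X_j,U,V\mid\Sigma')=3\eta+\kappa$. Each of the pairs $(U,V)$ and $(U+X_j,V-X_j)$ determines $U+V$, and together they determine $(X_j,U,V)$. By submodularity,

$$H(U+V\mid\Sigma)\le H(U+V\mid\Sigma')\le4(\eta+\kappa)-(3\eta+\kappa)=\eta+3\kappa.\tag{14}$$

**Step 2: Longer sums.** In this step everything is conditioned on $\Sigma$. Let $U_1,\dots,U_w$ be fresh and arbitrarily dependent, with $w\ge1$. Take fresh $V_1,\dots,V_w$ that are independent of one another and of the $U_i$. For $i\ge2$, the argument of Kaimanovich and Vershik [11] gives

$$H\Big(\sum_{l\le i}V_l\Big)-H\Big(\sum_{l<i}V_l\Big)=I\Big(V_i;\sum_{l\le i}V_l\Big)\le I(V_i;V_1+V_i)\le3\kappa.$$

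Using data processing and (14) once more,

$$\begin{aligned}H\Big(\sum_iU_i\Big)&\le H\Big(\sum_i(U_i+V_i)\Big)\\&\le H\Big(\sum_iV_i\Big)+I\big((U_i)_i;(U_i+V_i)_i\big)\\&\le H\Big(\sum_iV_i\Big)+\sum_i\big[H(U_i+V_i)-H(V_i)\big]\le\eta+6w\kappa.\end{aligned}\tag{15}$$

**Step 3: The auxiliary database.** Let the rows of $\mathbf Z$ be $d$ copies of $X_{K'}$ over $(A,Y,\Gamma_t)$. Put $\Omega=X+\tau\mathbf Z$ as in (13), now with $s=d$.

Since $\Sigma$ is a function of $(A,Y,\Gamma_t)$, every nonzero $\mathbb F_q$-multiple of a row of $\mathbf Z$ is fresh. For each value of $\tau$, each row of $\Omega$ is therefore a sum of between $1$ and $d+1$ fresh variables. By (15),

$$\begin{aligned}H(A_n,\Omega\mid G,\tau)-dL&\le\sigma_n(d)-d\lambda_n(d)+6d(d+1)\kappa_n(d)\\&=\sum_{u<d}u\kappa_n(u)+6d(d+1)\kappa_n(d).\end{aligned}$$

On the other hand, Fano's inequality gives $H(A\mid G)\gtrsim dL-t\beta$. Conditioning on the whole database gives

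$$H(\Omega\mid A,G,\tau)\ge(1-q^{-d})d\beta\ge d\beta-cL.$$

Substituting into (13), we find

$$(d-t)\beta\lesssim NcL+\sum_n\Big[\sum_{u<d}u\kappa_n(u)+6d(d+1)\kappa_n(d)\Big].\tag{16}$$

**Step 4: Summation.** Divide (16) by $d(d+1)$ and sum over $t<d<K'$. Recall that $c<4$ and $\sum_{d>u}\frac1{d(d+1)}=\frac1{u+1}$. The three terms on the right contribute at most $2NL$, $NL$ and $6NL$. On the left,

$$\sum_{d=t+1}^{K'-1}\frac{d-t}{d(d+1)}\ge\sum_{i=t+1}^{K'}\frac1i-1\ge\ln\frac{K'+1}{t+1}-1.$$

Since $\beta\le L$, we obtain $\beta\ln\frac{K'+1}{t+1}\lesssim(9N+1)L$. The lemma follows from $J_t\ge t(L-\beta)$. ∎

The download is at least $\sigma(K)\gtrsim PL+J_{K-P}$, so Lemma 5 gives the lower bound in (3). Downloading all files from one server gives the upper bound. If $N$ is fixed and $(K-P)/K\to0$, the logarithm in (3) tends to infinity. Then $D^*=K-o(K-P)$ uniformly in $q$, and (4) follows from $1-C=(D^*-P)/D^*$. ∎

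## VIII. The Divisible Case (Proof of Corollary 1)

By Theorem 1, we may assume that $r=P$. Suppose that $D^*=D_0$, and take a sequence of schemes satisfying (7). Let $g=\lfloor P/2\rfloor$, with $P$ large enough that $g\ge4N$.

Since $\mathsf h(P/g)\ge3/2$, (7) and Lemma 4 give

$$\sigma(g)\approx NJ_g\gtrsim\frac{3N}{2N+1}(g-4N)L\ge\frac65(g-4N)L.$$

Put $\epsilon=(9N+1)/\ln(P/2+1)$. Since $\sigma(P)\approx PL$, Lemmas 1 and 5 give

$$\lambda(P+1)=\sigma(P+1)-\sigma(P)\gtrsim J_1\gtrsim(1-\epsilon)L.$$

The function $\lambda$ is nonincreasing, so $\sigma(P)\ge\sigma(g)+(P-g)\lambda(P+1)$. Dividing by $L$ and passing to the limit, we obtain

$$P\ge\frac65(g-4N)+(P-g)(1-\epsilon).$$

For fixed $N$, the right side is $(11/10+o(1))P$ as $P\to\infty$, and it does not depend on $q$ or $K$. This is a contradiction for all $P\ge P_0(N)$. ∎

## References

[1] M. Mirmohseni and M. A. Maddah-Ali, "Private function retrieval," arXiv:1711.04677, 2017.

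[2] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. IEEE FOCS*, 1995.

[3] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[4] H. Sun and S. A. Jafar, "The capacity of private computation," *IEEE Trans. Inf. Theory*, 2019; arXiv:1710.11098.

[5] S. A. Obead, H.-Y. Lin, E. Rosnes, and J. Kliewer, "Capacity of private linear computation for coded databases," arXiv:1810.04230, 2018.

[6] D. Karpuk, "Private computation of systematically encoded data with colluding servers," arXiv:1801.02194, 2018.

[7] K. Banawan and S. Ulukus, "Multi-message private information retrieval: Capacity results and near-optimal schemes," *IEEE Trans. Inf. Theory*, 2018; arXiv:1702.01739.

[8] A. Gholami, K. Wan, T. Jahani-Nezhad, H. Sun, M. Ji, and G. Caire, "Fundamental limits of multi-message private computation," arXiv:2305.05332.

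[9] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[10] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[11] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[12] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025.

[13] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

[14] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013. Statement numbers refer to arXiv:0901.2529.

[15] B. Green and I. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," arXiv:1712.02108, 2017.
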